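# Identification with short quantum queries has capacity equal to the quantum capacity

Claude

*Autonomous unpublished manuscript*

**Abstract.** In identification via a quantum channel, the receiver decides whether the transmitted message equals a query. We study the version in which the query reaches him as a quantum state of $O(n)$ qubits, where $n$ is the number of channel uses, and no randomness or entanglement is shared. For every finite-dimensional channel, we prove that the optimal doubly exponential rate is the quantum capacity $Q$, with a strong converse. Consequently, equality of $b$-bit strings can be tested in the simultaneous message model with $O(\log b)$ uses of two noisy links if and only if both links have positive quantum capacity. We also show that $Q$ is the doubly exponential growth rate of the Hilbert–Schmidt packing numbers of the channel image, maximized over post-processing. The Gaussian mean width converse is governed by the trace of a certain operator. Our main tool shows that, for bounded tests, only its large singular values count.

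## 1 Introduction

Identification codes [1] for a channel $\mathcal N:\mathcal L(A)\to\mathcal L(B)$ give rise to packings of the image

$$I_n(\mathcal N)=\{\mathcal N^{\otimes n}(\rho):\rho\in\mathcal D(A^{\otimes n})\}.$$

Their size can be doubly exponential in $n$. Singh [2] bounded it using the Gaussian mean width of $I_n(\mathcal N)$ in weighted Euclidean geometries. He later sharpened the method to $C_{\rm ID}\le C_E$, where $C_E$ is the entanglement-assisted capacity [3]. This matches the Hayden–Winter codes [4] at low noise, but is not tight in general [3].

The difficulty is that the known achievable rates [4] involve the coherent information, which the width bounds do not register. A tight converse has to extract a quantum code from a large discrete set of outputs that has no linear structure.

We carry out this extraction for an identification problem and solve that problem for all channels. Ordinarily, Bob knows his query $j$ classically, which takes exponentially many bits. Here he receives it as a state $\pi_j$ of at most $cn$ qubits, and he applies one fixed measurement to $\pi_j$ and the channel output. Let $N_{(n,c,\lambda_1,\lambda_2)}(\mathcal N)$ be the largest number of messages with error probabilities $\lambda_1,\lambda_2$ (Definition 2.1). Throughout, channels are finite-dimensional, $\lambda_1,\lambda_2>0$ and $\lambda_1+\lambda_2<1$.

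**Theorem 1.1.** *For every channel $\mathcal N$ and every $c>0$,*

$$\limsup_{n\to\infty}\frac1n\log\log N_{(n,c,\lambda_1,\lambda_2)}(\mathcal N)\le Q(\mathcal N).$$

*If $c\ge\lceil1/\lambda_2\rceil\log d_A$, the limit exists and equals $Q(\mathcal N)$.*

If the query also travels through a noisy channel, the task is quantum fingerprinting [5] over noisy links. Let $N^{\rm SMP}_{(n,\lambda_1,\lambda_2)}(\mathcal N_1,\mathcal N_2)$ be the largest number of messages when each link is used $n$ times.

**Theorem 1.2.** *Let $Q_*=\min\{Q(\mathcal N_1),Q(\mathcal N_2)\}$. Every limit point of $\frac1n\log\log N^{\rm SMP}_{(n,\lambda_1,\lambda_2)}(\mathcal N_1,\mathcal N_2)$ lies in $[Q_*/m,\,Q_*]$, where $m=\lceil\log(1/\lambda_2)\rceil+1$. If $\lambda_1+2\lambda_2>1$, the limit exists and equals $Q_*$.*

The same argument characterizes the quantum capacity through the metric entropy of the image. Write $P_\varepsilon(\cdot\,;\|\cdot\|_2)$ for the $\varepsilon$-packing number in Hilbert–Schmidt norm.

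**Theorem 1.3.** *For every channel $\mathcal N$ and $0<\varepsilon<\sqrt2$,*

$$\lim_{n\to\infty}\frac1n\log\log\ \sup_{\mathcal M}P_\varepsilon\big(\mathcal M(I_n(\mathcal N));\|\cdot\|_2\big)=Q(\mathcal N),$$

*where $\mathcal M$ ranges over all channels with input $B^{\otimes n}$.*

Achievability follows by sending the fingerprints of [5] through a quantum code. The converses are our contribution.

Earlier lower bounds for equality concern classical messages [6], one classical message [7], or referees restricted to local measurements [8]. Protocols built from swap tests are analyzed in [9], and optical fingerprinting with Gaussian noise in [10]. Our converse allows any channel, any encoding and any joint measurement.

### 1.1 Outline

- Section 2 defines the task and states the known results that we use.
- Section 3 proves the structural result (Theorem 3.4) and deduces the three theorems above.
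- Section 4 treats examples.
- Section 5 discusses what remains open.

## 2 Preliminaries

### 2.1 Basic notation

Logarithms are base 2, and $\log\log N:=0$ for $N\le2$. We write $S$ for von Neumann entropy and $F$ for squared fidelity. The same symbol denotes a unit vector and its projector. The spectral projector of $Y$ above $u$ is $1[Y>u]$.

An *observable* is a Hermitian operator of norm at most 1. For an operator $O$ on one site, $\bar O$ is its average over a specified set of sites. If $O$ is an observable, Hoeffding's inequality gives

$$\operatorname{Tr}x^{\otimes m}\,1[\bar O>\operatorname{Tr}Ox+u]\le e^{-mu^2/2}\qquad(u>0).\tag{2.1}$$

An *entanglement code* of dimension $k$ consists of a state on $\mathbb C^k$ and the channel input, together with a decoding channel. Its fidelity is the overlap of the decoded state with a maximally entangled state of Schmidt rank $k$.

The capacity $Q(\mathcal N)$ is the supremum over $n$ of $1/n$ times the maximal coherent information of $\mathcal N^{\otimes n}$. At every smaller rate, a subspace can be transmitted with worst-case fidelity tending to one [11].

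### 2.2 Identification with quantum queries

**Definition 2.1.** An $(n,N,c,\lambda_1,\lambda_2)$ code consists of states $\rho_i$ on $A^{\otimes n}$, states $\pi_i$ on a system $P$ with $\log d_P\le cn$, where $i\in[N]$, and one effect $0\le D\le1$ on $B^{\otimes n}\otimes P$. They must satisfy

$$\operatorname{Tr}D\big(\mathcal N^{\otimes n}(\rho_i)\otimes\pi_j\big)\ \begin{cases}\ge1-\lambda_1,&i=j,\\ \le\lambda_2,&i\ne j.\end{cases}$$

The largest possible $N$ is $N_{(n,c,\lambda_1,\lambda_2)}(\mathcal N)$. To define $N^{\rm SMP}$, take $\mathcal N=\mathcal N_1$ and $P=B_2^{\otimes n}$, and require $\pi_j\in I_n(\mathcal N_2)$.

### 2.3 Known results

**Lemma 2.2 (Universal recovery [12]).** *For a state $\rho_{XYZ}$ there is a channel $\mathcal R:Y\to YZ$ with $\mathcal R(\rho_Y)=\rho_{YZ}$ and*

$$F\big(\rho_{XYZ},\mathcal R(\rho_{XY})\big)\ge2^{-I(X:Z|Y)}.$$

*On the support of $\rho_Y$, it is an average over $u\in\mathbb R$, with a fixed probability density, of the maps*

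$$\omega\mapsto\rho_{YZ}^{(1+iu)/2}\big(\rho_Y^{-(1+iu)/2}\omega\,\rho_Y^{-(1-iu)/2}\otimes1_Z\big)\rho_{YZ}^{(1-iu)/2}.$$

**Lemma 2.3 (Random purification [13, Lemma 2.11]).** *Let $K'\cong K$. For each $M$ there is a channel $\mathcal P$ such that, for every state $x$ on $K$ with purification $\Psi\in K\otimes K'$,*

$$\mathcal P(x^{\otimes M})=\mathbb E_U\big((1\otimes U)\Psi(1\otimes U^\dagger)\big)^{\otimes M},$$

*where $U$ is Haar distributed on $K'$.*

**Lemma 2.4 ([14]).** *For $0<\beta<1/2$ there is a real multilinear polynomial $f$ of degree $O(\sqrt{m\log(1/\beta)})$ with $f(0)=1$ and $|f|\le\beta$ on the rest of $\{0,1\}^m$.*

## 3 Main results

### 3.1 The exchange operator

Let $H$ be an observable on $K\otimes K$, and put $h(x,y)=\operatorname{Tr}H(x\otimes y)$. Let $\hat K=K\otimes K'$ with $K'\cong K$. We also let $H$ act on $\hat K\otimes\hat K$, trivially on both copies of $K'$.

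**Definition 3.1.** For a unit vector $\Psi\in\hat K$, the *exchange operator* $X_\Psi$ on $\Psi^\perp$ is given by

$$\langle\xi|X_\Psi|\eta\rangle=\langle\xi\otimes\Psi|H|\Psi\otimes\eta\rangle.$$

The *exchange rank* $\operatorname{xr}_t(H)$ is the maximum over $\Psi$ of the number of singular values of $X_\Psi$ that exceed $t$.

To compare with [2], suppose that $h(x,x)=\|\mathcal N(x)\|_W^2$ for a Euclidean structure $W$. Then $H=\sum_aO_a\otimes O_a$ with $O_a$ Hermitian, and $\sum_aO_a^2$ is Singh's singular operator $Q_{\mathcal N,W}$. In this case $X_\Psi\ge0$ and

$$\operatorname{Tr}X_\Psi=\sum_a\operatorname{Var}_\Psi(O_a)\le\|Q_{\mathcal N,W}\|_\infty.$$

The Gaussian width bound therefore counts all eigenvalues of $X_\Psi$, however small. The large ones have an operational meaning.

**Lemma 3.2.** *Let $\mathcal M:\mathcal L(K)\to\mathcal L(B)$ be a channel and let $H=(\mathcal M^*\otimes\mathrm{id})(H_0)$ for an observable $H_0$ on $B\otimes K$. If $k=\operatorname{xr}_t(H)\ge1$, then $\mathcal M$ has an entanglement code of dimension $k$ and fidelity at least $t^2$.*

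**Proof.** Let $V$ be a Stinespring isometry of $\mathcal M$. A singular value decomposition gives $\Psi$ and orthonormal families $(\xi_u)_{u\le k}$ and $(\eta_u)_{u\le k}$ with

$$\langle V\Psi\otimes\eta_u|H_0|V\xi_u\otimes\Psi\rangle>t.$$

Alice prepares $k^{-1/2}\sum_u|u\rangle\otimes\xi_u$, discards $K'$ and sends $K$. Bob prepares his own copy of $\Psi$ and applies the channel with Kraus operators $H_0$ and $\sqrt{1-H_0^2}$. The first branch has overlap greater than $t$ with the product of $V\Psi$ and $k^{-1/2}\sum_u|u\rangle\otimes\eta_u$. Bob holds the system containing the vectors $\eta_u$, so this gives the required code. ∎

The next lemma says that, near a product state, only the large singular values support correlations of first order. Write $p=|\Psi\rangle\langle\Psi|$, $q=1-p$ and $L_\xi=|\Psi\rangle\langle\xi|$.

**Lemma 3.3.** *Fix $H$, $\Psi$ and $0<t<1$. There is a subspace $\mathcal T\subseteq\Psi^\perp$ of dimension $r\le\operatorname{xr}_t(H)+t^{-2}$ with the following property.*

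*Let $\langle\cdot\rangle$ be the expectation in a permutation-invariant state on $m\ge2$ copies of $\hat K$, and let $y$ be its marginal on one copy of $K$. Let $(e_i)$ be an orthonormal basis of $\mathcal T$ and let $z_i\in\mathbb C$. Put*

$$a=\langle q_1\rangle,\qquad b=\langle q_1q_2\rangle,\qquad\Delta=\sum_i\big\langle(\bar L_{e_i}-z_i)^\dagger(\bar L_{e_i}-z_i)\big\rangle,$$

*where the bar averages over sites $2,\dots,m$. Then, for a universal constant $C$,*

$$|\langle H_{12}\rangle-h(y,y)|\le C\Big(ta+\sqrt{ab}+\sqrt\Delta+\sqrt{(r+1)/m}\Big).$$

**Proof.** Let $\tau_1$ and $\tau_2$ be the one-site and two-site marginals. We must bound $\operatorname{Tr}H(\tau_2-\tau_1\otimes\tau_1)$, which is unchanged when one-site terms are added to $H$.

Subtracting such terms, we arrange that $p_1Hp_1=p_2Hp_2=0$ and $\|H\|_\infty\le4$. The blocks

$$X=q_1p_2Hp_1q_2,\qquad Y=q_1q_2Hp_1p_2$$

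are unaffected. We now have $H=X+X^\dagger+Y+Y^\dagger+Z$. Here $Z$ is a sum of five blocks, each with $q_1q_2$ on one side and at least one $q$ on the other.

By Cauchy–Schwarz, $Z$ contributes $O(\sqrt{ab}+a^{3/2})$. This is within the claimed bound, because the variance of $\frac1m\sum_uq_u$ is nonnegative and hence $a^2\le b+1/m$.

Singular value and Schmidt decompositions give

$$X=\sum_us_uL_{\xi_u}^\dagger\otimes L_{\eta_u},\qquad Y=\sum_us_u'L_{\xi_u'}^\dagger\otimes L_{\eta_u'}^\dagger.$$

The $s_u\le1$ are the singular values of $X_\Psi$, and $\sum_us_u'^2\le1$. Let $\mathcal T$ be the span of the $\eta_u$ with $s_u>t$ and the $\eta_u'$ with $s_u'>t$.

*Terms with coefficient at most $t$.* Put $a_\xi=\langle\xi|\tau_1|\xi\rangle$. By symmetry, we may replace the second tensor factor by its average over sites $2,\dots,m$. We have $\langle\bar L_\eta^\dagger\bar L_\eta\rangle\le a_\eta$ and $\|[\bar L_\eta,\bar L_\eta^\dagger]\|_\infty\le1/(m-1)$. Hence

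$$|\langle L_\xi^\dagger\otimes L_\eta\rangle|\le\sqrt{a_\xi a_\eta},\qquad|\langle L_\xi^\dagger\otimes L_\eta^\dagger\rangle|\le\sqrt{a_\xi}\Big(\sqrt{a_\eta}+(m-1)^{-1/2}\Big).$$

Summing by Cauchy–Schwarz, these terms contribute $O(ta+m^{-1/2})$. The same bound holds in the state $\tau_1^{\otimes m}$.

*The remaining terms.* Extend $e_i\mapsto z_i$ to an antilinear map $\eta\mapsto z_\eta$ on $\mathcal T$. Then

$$\langle L_\xi^\dagger\otimes L_\eta\rangle-\langle L_\xi^\dagger\rangle\langle L_\eta\rangle=\big\langle(L_\xi-\langle L_\xi\rangle)_1^\dagger(\bar L_\eta-z_\eta)\big\rangle.$$

The absolute value is at most $\sqrt{a_\xi\Delta_\eta}$, where $\Delta_\eta=\langle(\bar L_\eta-z_\eta)^\dagger(\bar L_\eta-z_\eta)\rangle$. This is a positive quadratic form on $\mathcal T$ with trace $\Delta$, so these terms of $X$ contribute at most $\sqrt{a\Delta}$. For $Y$, the same estimate and the commutator bound give $\sqrt{a(\Delta+r/(m-1))}$. ∎

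### 3.2 Large packings force large exchange rank

**Theorem 3.4.** *Fix $c,\varepsilon>0$ and $0<\delta<R$. The following holds for all sufficiently large $n$. Let $\log\dim K\le cn$ and let $H$ be an observable on $K\otimes K$. Suppose that there are $N\ge2^{2^{nR}}$ states $x_i$ on $K$ with*

$$h(x_i-x_j,\,x_i-x_j)\ge\varepsilon\qquad(i\ne j).$$

*Then $\operatorname{xr}_t(H)\ge2^{n(R-\delta)}$ for $t=(\log n)^{-2}$.*

The idea is to clone many copies of a random codeword approximately. Cloning must add entropy, since the codeword cannot be learned from these copies. If the exchange rank is small, Lemma 3.3 shows that the added noise hardly changes the value of $h$. We thus obtain a new family of codewords of larger entropy, and repeating the argument exceeds $\log\dim K$.

Conditional mutual information between copies is also the basic tool in the de Finetti theorems of [15]. Recovery maps are used as cloners in [16].

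For the rest of this subsection, assume for contradiction that $\operatorname{xr}_t(H)<2^{n(R-\delta)}$. All constants depend only on $c,\varepsilon,\delta,R$, and $n$ is large. Put

$$d=\dim K,\quad w=\delta/5,\quad\theta=(\log n)^{-4},\quad\eta=n^{-3},\quad\ell=\lceil2^{n(R-4w)}\rceil,\quad\alpha=2^{-\ell}.$$

The *grid* consists of the integers $M_0=\lceil2^{n(R-3w)}\rceil$ and $M_{j+1}=\lceil(1+\theta)M_j\rceil$, up to $2^{n(R-2w)}$. It has $\Theta(n/\theta)$ points. Both $\ell/(\operatorname{xr}_t(H)+t^{-2})$ and $M_0/\ell$ are exponentially large in $n$.

A *family* is a random state $x$ on $K$ with finitely many values, called its members. It is *$(\Lambda,s)$-spread* around a state $x_*$ if

$$\Pr[\operatorname{Tr}O(x-x_*)>s]\le2^{-\Lambda}\qquad\text{for every observable }O.$$

Conditioning on an event of probability at least $2^{-u}$ lowers $\Lambda$ by at most $u$.

**The initial family.** We use the matrix multiplicative weights argument of online state learning [17]. Put $\Lambda_0=2^{nR}/n^4$ and $s=1/n$. Start with $x$ uniform on the given states and $x_*=1/d$.

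Whenever an observable $O$ violates $(\Lambda_0,s)$-spreadness, condition on the violating event. Then replace $x_*$ by the state proportional to $\exp(\ln x_*+sO/2)$. By the Golden–Thompson inequality and Hoeffding's lemma, $D(x\|x_*)$ falls by at least $s^2/2-s^2/8$ nats for every surviving $x$. It starts at no more than $cn$, so there are at most $4cn^3$ rounds.

The resulting family is spread and is uniform on at least $\sqrt N$ of the states. Spreadness gives $\|\mathbb Ex-x_*\|_1\le2/n$. If $x'$ is an independent copy of $x$, then

$$\mathbb E\,h(x-x_*,x-x_*)\ge\tfrac12\mathbb E\,h(x-x',x-x')-4/n^2\ge\varepsilon/3.$$

Keep this $x_*$ fixed from now on, and replace $h(x,y)$ by $\frac14h(x-x_*,y-x_*)$. This subtracts one-site terms from $H$ and divides it by four. So $H$ is still an observable, its exchange rank has not increased, and $h(\cdot\,,x_*)=0$.

Put $v_0=\varepsilon/48$. We now have $\mathbb E\,h(x,x)\ge4v_0$, so $h(x,x)\ge2v_0$ with probability at least $2v_0$. Condition on this event.

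Call a family a *$(\Lambda,s,v,\Sigma)$-family* if it is $(\Lambda,s)$-spread around $x_*$ and every member has $h(x,x)\ge v$ and $S(x)\ge\Sigma$. We have constructed a $(\Lambda_0/2,\,1/n,\,2v_0,\,0)$-family.

**Proposition 3.5.** *There are constants $C_1,c_1>0$ with the following property. If a $(\Lambda,s,v,\Sigma)$-family exists with $\Lambda\ge2^{n(R-w)}$, $s\le v_0/4$ and $v\ge v_0$, then so does a*

$$\Big(\Lambda/n^7,\ \ s+2/n,\ \ v-C_1\theta^{3/2},\ \ \Sigma+c_1\theta n/\log n\Big)\text{-family}.$$

This proves Theorem 3.4. After $O(\log^5n)$ applications, $\Sigma$ would exceed $cn\ge\log d$. Over that many applications, $\Lambda$ shrinks by a factor $2^{o(n)}$, $s$ remains $o(1)$, and $v$ falls by $O(1/\log n)$. The hypotheses therefore hold throughout, and we have a contradiction.

**Proof of Proposition 3.5.**

*Step 1: Stabilizing the family.* For a grid point $M$, define

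$$r_M=\min\{\log\operatorname{rank}\Pi:\ \operatorname{Tr}\Pi x^{\otimes M}\ge1-\alpha^4\text{ for every member }x\},$$

where $\Pi$ ranges over projectors. Then $0\le r_M\le cnM$, and conditioning cannot increase $r_M$. Put $\Lambda'=\Lambda/n^6$. We claim that we may assume, for all grid points $M$ and projectors $\Pi$,

$$\operatorname{rank}\Pi\le2^{r_M-\eta M}\quad\Longrightarrow\quad\Pr[\operatorname{Tr}\Pi x^{\otimes M}\ge\alpha^2]\le2^{-\Lambda'}.\tag{3.1}$$

If (3.1) fails, condition on the offending event. By Lemma A.1, this lowers $r_M$ by at least $\eta M-O(n\sqrt{M\ell})\ge\eta M/2$. That can happen at most $2cn^4$ times per grid point, hence at most $n^6/2$ times in all. The final family satisfies (3.1) and is $(\Lambda/2,s)$-spread. We work with it from now on.

Put $\rho_M=\mathbb Ex^{\otimes M}$. For grid points, define

$$E_M=1[\rho_M\ge2^{-r_M-\eta M}],\qquad G_M=1[\rho_M>2^{-r_M+\eta M}].$$

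Then

$$\operatorname{Tr}\rho_M(1-E_M)\le2\alpha^4,\qquad\operatorname{Tr}\rho_MG_M\le2\alpha^2,\qquad|S(\rho_M)-r_M|\le2\eta M.\tag{3.2}$$

For the first inequality, split the trace using the projector that defines $r_M$. The two parts are at most $2^{-\eta M}$ and $\alpha^4$. The second inequality is (3.1) applied to $G_M$. The third follows from the first two.

Call $x$ *$M$-regular* if $\operatorname{Tr}(1-E_M)x^{\otimes M}\le\alpha^2$. This fails with probability at most $2\alpha^2$. For every effect $T$,

$$\operatorname{Tr}\rho_MT\le2^{-3\eta M}\quad\Longrightarrow\quad\Pr[x\text{ is }M\text{-regular and }\operatorname{Tr}Tx^{\otimes M}>6\alpha^2]\le2^{-\Lambda'}.\tag{3.3}$$

Indeed, $T'=E_MTE_M$ has trace at most $2^{r_M-2\eta M}$. So $\Pi=1[T'>\alpha^2]$ has rank at most $2^{r_M-\eta M}$. Now use (3.1) together with

$$T\le2T'+2(1-E_M)\le2\Pi+2\alpha^2+2(1-E_M).$$

*Step 2: Each further copy carries much information.* Label the copies of $K$ by $K_0,K_1,\dots$, and for any integer $m\ge1$ put

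$$J(m)=S(\rho_{m+1})-S(\rho_m)-\mathbb ES(x)=I(x:K_0|K_1\cdots K_m)\ge0.$$

For $m<m'$,

$$J(m)-J(m')=I(K_0:K_{m+1}\cdots K_{m'}|K_1\cdots K_m)\ge0.$$

We claim that this difference is at least $v_0^2/64$ whenever $m'=n^2m\le\Lambda/2$.

Suppose not. Lemma 2.2 gives a channel $\mathcal R$ with $\mathcal R(\rho_m)=\rho_{m'}$ and

$$\|\mathbb E\,x\otimes\mathcal R(x^{\otimes m})-\rho_{m'+1}\|_1\le v_0/4.$$

Define the observable $O_x$ by $\operatorname{Tr}O_xy=h(x,y)$, and average it over the $m'$ output sites. Then $\mathbb E\operatorname{Tr}\bar O_x\mathcal R(x^{\otimes m})\ge3v_0/4$. So the test $T_x=1[\bar O_x>v_0/2]$ accepts $\mathcal R(x^{\otimes m})$ with average probability at least $v_0/4$.

On the other hand, $\operatorname{Tr}O_xx_*=0$. For each fixed $x$, spreadness and (2.1) give

$$\operatorname{Tr}T_x\rho_{m'}\le2^{-\Lambda/2}+e^{-m'v_0^2/32}\le2\cdot2^{-\Omega(m')}.$$

By data processing for this binary test, the output of $\mathcal R$ has mutual information $\Omega(m')$ with $x$. But its input has only $cnm$ qubits, which is a contradiction for $m'=n^2m$.

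Every grid point is at most $2^{-wn}\Lambda$. Applying the claim repeatedly gives $J(M)\ge c_2n/\log n$ on the grid, for a constant $c_2>0$. For consecutive grid points $M<M'$, monotonicity of $J$ and (3.2) now yield

$$r_{M'}-r_M\ge(M'-M)\Big(\Sigma+\frac{c_2n}{\log n}\Big)-4\eta M'.\tag{3.4}$$

*Step 3: Cloning.* Choose a purification $\Psi_x\in\hat K$ of each member. Put $\Psi_{x,U}=(1\otimes U)\Psi_x$ and $\hat\rho_M=\mathbb E_{x,U}\Psi_{x,U}^{\otimes M}$, with $U$ Haar distributed.

In these states, $I(\hat K_0:\hat K_1\cdots\hat K_M)$ is nondecreasing in $M$ and at most $4cn$. Hence, for a suitable constant $C$, some consecutive grid points $M<M'$ satisfy

$$I(\hat K_0:\hat K_{M+1}\cdots\hat K_{M'}|\hat K_1\cdots\hat K_M)\le\kappa:=C\theta.$$

Fix them. Let $\mathcal R$ be the corresponding map of Lemma 2.2, and put $\hat\sigma_x=\mathcal R(\Psi_x^{\otimes M})$.

The formula for $\mathcal R$ shows that $\hat\sigma_x$ is supported on the symmetric subspace. It also shows that $\mathcal R(\Psi_{x,U}^{\otimes M})$ is the conjugate of $\hat\sigma_x$ by $(1\otimes U)^{\otimes M'}$.

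A swap test between sites 0 and 1 accepts $\hat\rho_{M'+1}$ with certainty. It therefore accepts the recovered state with probability at least $2^{-\kappa}\ge1-\kappa$. Writing $q=1-\Psi_x$, this gives

$$\mathbb E\operatorname{Tr}q_1\hat\sigma_x\le2\kappa.\tag{3.5}$$

Let $\sigma_x$ be the marginal of $\hat\sigma_x$ on $K^{\otimes M'}$. By Lemma 2.3 and the covariance above, the single channel $\mathcal C=\operatorname{Tr}_{K'}\circ\mathcal R\circ\mathcal P$ satisfies

$$\sigma_x=\mathcal C(x^{\otimes M}),\qquad\mathcal C(\rho_M)=\rho_{M'}.\tag{3.6}$$

*Step 4: The new states retain the value of $h$.* Given $x$, we measure some sites of $\hat\sigma_x$.

First measure $\{\Psi_x,q\}$ on $j=\lfloor1/(4\kappa)\rfloor$ sites. Let $\mathcal E$ be the event that all outcomes are $\Psi_x$. By (3.5), $\Pr[\mathcal E]\ge1/2$.

Next take the subspace $\mathcal T$ of Lemma 3.3 for $\Psi_x$, with basis $e_1,\dots,e_r$. On each of $\ell$ further sites, measure the POVM with elements

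$$\Gamma_u=4^{-r}\Big|\Psi_x+\sum_iu_ie_i\Big\rangle\Big\langle\Psi_x+\sum_iu_ie_i\Big|,\qquad u\in\{\pm1,\pm\mathrm i\}^r.$$

These sum to the projector onto $\mathbb C\Psi_x\oplus\mathcal T$. Assign the outcome $u=0$ to the complementary projector. Direct averaging gives $\sum_uu_i\Gamma_u=L_{e_i}$. Let $z\in\mathbb C^r$ be the mean of the $\ell$ outcomes.

Retain only $\omega=(1_{\mathcal E},z)$. It takes at most $2(2\ell+1)^{2r}\le\alpha^{-1/2}$ values. Conditioned on $(x,\omega)$, the remaining $m=M'-j-\ell\ge M$ sites are in a permutation-invariant state. Let $\tau_{x,\omega}$ be its marginal on $K^{\otimes m}$, and let $y=y_{x,\omega}$ be its marginal on one copy of $K$. Averaging over $\omega$ gives the $m$-site marginal $\sigma_x'$ of $\sigma_x$, and $\mathbb E\sigma_x'=\rho_m$.

Apply Lemma 3.3 to the conditional state on $\hat K^{\otimes m}$, with this $z$. Its parameters satisfy

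$$\mathbb E[1_{\mathcal E}a]\le2\kappa,\qquad\mathbb E[1_{\mathcal E}b]\le\binom{j+2}2^{-1}=O(\kappa^2),\qquad\mathbb E[1_{\mathcal E}\Delta]=O(r/\ell).$$

The first bound is (3.5). For the second, measure $\{\Psi_x,q\}$ on $j+2$ sites. The patterns with exactly two outcomes $q$ are disjoint and equally likely, and $\mathbb E[1_{\mathcal E}b]$ is the probability of one of them.

For the third, condition on $x$ and $\mathcal E$, and expand the $i$-th square in $\Delta$. Every term involving two distinct sites has the same mean $\langle L_{e_i}^\dagger\otimes L_{e_i}\rangle$, whether those sites were measured or not. These terms cancel up to $O(1/\ell)$, and the single-site terms are also $O(1/\ell)$.

Since $t=\sqrt\theta$ and $r/\ell$ is exponentially small, Cauchy–Schwarz gives

$$\mathbb E\big[1_{\mathcal E}\,|\langle H_{12}\rangle-h(y,y)|\big]=O(\theta^{3/2}).\tag{3.7}$$

Let $\bar H$ be the average of $H$ over ordered pairs of distinct remaining sites. In each state $x^{\otimes m}$, it has mean at least $v$ and variance $O(1/m)$. Thus $\operatorname{Tr}\rho_m(v-\bar H)_+=O(m^{-1/2})$. As $\mathbb E[1_{\mathcal E}\tau_{x,\omega}]\le\rho_m$, it follows that

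$$\mathbb E\big[1_{\mathcal E}(\langle H_{12}\rangle-v)\big]\ge-O(m^{-1/2}).$$

Together with (3.7), this gives $\mathbb E[h(y,y)\,|\,\mathcal E]\ge v-\frac12C_1\theta^{3/2}$ for a constant $C_1>0$. Since $h(y,y)\le1$, we conclude that

$$\Pr[h(y,y)\ge v-C_1\theta^{3/2}]\ge\tfrac14C_1\theta^{3/2}\ge1/n.\tag{3.8}$$

*Step 5: The new states have more entropy.* Let $\Pi_x$ project onto the eigenvalues of $x^{\otimes M}$ that are at most $2^{-M(\Sigma-\eta)}$. We have $S(x)\ge\Sigma$ and $\operatorname{Tr}x\log^2x=O(n^2)$. By Chebyshev's inequality, $\operatorname{Tr}(1-\Pi_x)x^{\otimes M}=2^{-\Omega(n)}$. Moreover,

$$\tilde x:=E_M\Pi_xx^{\otimes M}E_M\le2^{-M(\Sigma-\eta)}E_M\le2^{-M\Sigma+r_M+2\eta M}\rho_M.$$

Put $\tilde\sigma_x=(1-G_{M'})\,\mathcal C(\tilde x)\,(1-G_{M'})$. By (3.6),

$$\|\tilde\sigma_x\|_\infty\le2^{-M\Sigma+r_M-r_{M'}+3\eta M'}.$$

By (3.2) and the gentle measurement lemma, $\mathbb E\|\sigma_x-\tilde\sigma_x\|_1=2^{-\Omega(n)}$.

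Tracing out $j+\ell$ sites multiplies the operator norm by at most $d^{j+\ell}\le2^{\eta M'}$. Using (3.4), we find that $\sigma_x'$ is within average trace distance $2^{-\Omega(n)}$ of a positive operator of norm at most $2^{-g}$, where

$$g=M'\Sigma+(M'-M)\frac{c_2n}{\log n}-8\eta M'.$$

For each $x$, collect the eigenvectors with eigenvalue above $2^{-g+2\eta M'}$ of all the states $\tau_{x,\omega}$. Let $W_x$ project onto their span. Its rank is at most $\alpha^{-1/2}2^{g-2\eta M'}\le2^{g-\eta M'}$. Consequently,

$$\mathbb E\operatorname{Tr}W_x\tau_{x,\omega}=\mathbb E\operatorname{Tr}W_x\sigma_x'=2^{-\Omega(n)}.$$

By Markov's inequality, outside an event of probability $2^{-\Omega(n)}$, the state $\tau_{x,\omega}$ has weight $2^{-\Omega(n)}$ on these large eigenvalues. Its entropy is then at least $g-3\eta M'$. Subadditivity and $M'\ge(1+\theta)M$ give, outside the same event,

$$S(y)\ge\Sigma+c_1\theta n/\log n,\qquad c_1=c_2/2.\tag{3.9}$$

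*Step 6: The new states are spread.* Let $\mathcal F$ be the event that all of the following hold:

- $h(y,y)\ge v-C_1\theta^{3/2}$;
- inequality (3.9);
- $x$ is $M$-regular;
- $\Pr[\omega|x]\ge\alpha$.

The last condition fails with probability at most $\alpha^{1/2}$. Hence (3.8) gives $\Pr[\mathcal F]\ge1/(2n)$.

Fix an observable $O$. On the $m$ remaining sites, put

$$T'=1[\bar O>\operatorname{Tr}Ox_*+s+1/n].$$

Spreadness and (2.1) give

$$\operatorname{Tr}\rho_mT'\le2^{-\Lambda/2}+e^{-m/(2n^2)}\le2^{-3\eta M}.$$

By (3.6), we may apply (3.3) to $T=\mathcal C^*(T'\otimes1)$. So outside an event of probability $2^{-\Lambda'}$, every $M$-regular $x$ has $\operatorname{Tr}\sigma_x'T'\le6\alpha^2$.

For such $x$, and on $\mathcal F$, we get $\operatorname{Tr}\tau_{x,\omega}T'\le6\alpha$. Therefore

$$\operatorname{Tr}O(y-x_*)\le s+1/n+12\alpha\le s+2/n.$$

Thus $y$, conditioned on $\mathcal F$, is $(\Lambda'-\log(2n),\,s+2/n)$-spread. Since $\Lambda'-\log(2n)\ge\Lambda/n^7$, this is the required family. ∎

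### 3.3 Coding theorems

**Proof of Theorem 1.1.** Suppose that the limsup exceeds some $R>Q(\mathcal N)$, and choose $0<\delta<R-Q(\mathcal N)$. For infinitely many $n$, there is a code with $N\ge2^{2^{nR}}$.

Take $K=A^{\otimes n}\otimes P$ and $x_i=\rho_i\otimes\pi_i$. Let $H$ be the effect that applies $\mathcal N^{\otimes n}$ to the $A^{\otimes n}$ part of the first copy of $K$, and then tests $D$ on the output and the $P$ part of the second copy. For $i\ne j$,

$$h(x_i-x_j,\,x_i-x_j)\ge2(1-\lambda_1-\lambda_2).$$

Theorem 3.4 gives $\operatorname{xr}_t(H)\ge2^{n(R-\delta)}$. Apply Lemma 3.2 with $\mathcal M=\mathcal N^{\otimes n}\circ\operatorname{Tr}_P$. We obtain entanglement codes for $\mathcal N^{\otimes n}$ of rate at least $R-\delta>Q(\mathcal N)$ and fidelity at least $(\log n)^{-4}$. This contradicts Lemma A.2.

For achievability, assume $Q(\mathcal N)>0$, and fix $0<R<Q(\mathcal N)$ and a small $\beta>0$. Take a quantum code of dimension $k=\lceil2^{nR}\rceil$ with worst-case fidelity $1-o(1)$.

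Two random unit vectors in $\mathbb C^k$ have squared overlap above $\beta$ with probability $(1-\beta)^{k-1}$. So there are $2^{\Omega(\beta k)}$ unit vectors $\phi_i$ with all squared overlaps at most $\beta$. Alice sends $\phi_i$ through the code, and Bob decodes a state $\omega_i$ with $\|\omega_i-\phi_i\|_1=o(1)$, uniformly in $i$.

Let $m=\lceil1/\lambda_2\rceil$ and $\pi_j=\phi_j^{\otimes m}$. This query has at most $mn\log d_A$ qubits. Bob projects all $m+1$ systems onto the symmetric subspace, and so accepts with probability

$$\frac{1+m\langle\phi_j|\omega_i|\phi_j\rangle}{m+1}.$$

This is $1-o(1)$ for $i=j$. For $i\ne j$ it is at most $1/(m+1)+\beta+o(1)$, which is below $\lambda_2$ for small $\beta$. ∎

**Proof of Theorem 1.2.** The upper bound is Theorem 1.1 applied to each link, with the output of the other link as the query.

For the lower bound, both parties send fingerprints through quantum codes as above. One swap test has errors $o(1)$ and at most $(1+\beta)/2+o(1)$. Sending $m$ copies, and accepting only if all $m$ tests pass, achieves every rate below $Q_*/m$.

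If $\lambda_1+2\lambda_2>1$, choose $\gamma\ge0$ with $1-2\lambda_2<\gamma<\lambda_1$. The referee rejects outright with probability $\gamma$ and otherwise performs one swap test. For small $\beta$, this meets both error bounds at every rate below $Q_*$. ∎

**Proof of Theorem 1.3.** Take $K=A^{\otimes n}$. Let $H$ be the pullback of the swap operator under $(\mathcal M\circ\mathcal N^{\otimes n})^{\otimes2}$. It is an observable, and

$$h(x-y,\,x-y)=\|\mathcal M\mathcal N^{\otimes n}(x-y)\|_2^2.$$

The threshold on $n$ in Theorem 3.4 does not depend on $H$. Hence that theorem and Lemmas 3.2 and A.2 give the upper bound, uniformly in $\mathcal M$.

For the lower bound, let $\mathcal M$ be the decoder of a quantum code. The states $\omega_i$ above have pairwise Hilbert–Schmidt distance at least $\sqrt{2(1-\beta)}-o(1)$. ∎

## 4 Examples

The capacities quoted in Sections 4.1 and 4.2 are standard [18].

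### 4.1 Erasure channel

For the qubit erasure channel with erasure probability $p$, the capacity with short queries is exactly $\max\{1-2p,0\}$.

With classical queries, the capacity is $2(1-p)$ for $p<1/2$ [3, 4], and it is at least $1-p$ for all $p$. So ordinary identification has positive rate for every $p<1$, while the rate with short queries vanishes for $p\ge1/2$.

### 4.2 Amplitude damping and depolarizing channels

For amplitude damping with parameter $p\le1/2$, the capacity with short queries is

$$\max_{0\le u\le1}\big[h_2((1-p)u)-h_2(pu)\big],$$

where $h_2$ is the binary entropy. It is zero for $p\ge1/2$.

The qubit depolarizing channel $\rho\mapsto(1-p)\rho+p\,1/2$ is antidegradable for $1/3\le p\le1$. In this range, no protocol tests equality of $b$-bit strings with $O(\log b)$ channel uses, even if the other party has a noiseless link of $O(\log b)$ qubits.

### 4.3 Superactivation

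Smith and Yard [19] found channels with $Q(\mathcal N)=Q(\mathcal N')=0$ and $Q(\mathcal N\otimes\mathcal N')>0$. By Theorem 1.2, neither channel supports fingerprinting with logarithmically many uses. It becomes possible when each party has access to both.

## 5 Discussion

Theorem 3.4 turns a large discrete packing into a linear quantum code. It has two restrictions.

First, the test must be a bounded operator on two copies. The Euclidean structures of [2] dominate the trace norm, and the associated operators $H$ need not have bounded norm. Our results therefore do not determine $C_{\rm ID}$.

Second, the number of iterations grows with $\log\dim K$, which is why we assume queries of $O(n)$ qubits. It would be interesting to find the capacity as a function of the query length, between our value $Q$ and the value $C_{\rm ID}$ for full classical queries.

For two noisy links with $\lambda_1+2\lambda_2\le1$, Theorem 1.2 determines the rate only up to a factor depending on $\lambda_2$.

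## Appendix A. Technical lemmas

The first lemma is a form of the blowing-up lemma of Osborne and Winter [20]. The second follows from the strong converse theorems of Cheng and Tomamichel [21] and Beigi and Tomamichel [22]. For completeness, we prove both using polynomial approximation, following the idea of [22].

**Lemma A.1.** *Let $d=\dim K$, $\ell\ge1$ and $\alpha=2^{-\ell}$. For every projector $\Pi$ on $K^{\otimes M}$, there is a projector $\Pi^+$ with*

$$\operatorname{rank}\Pi^+\le2^{O(\sqrt{M\ell}\,\log(Md))}\operatorname{rank}\Pi$$

*such that, for every state $x$, $\operatorname{Tr}\Pi x^{\otimes M}\ge\alpha^2$ implies $\operatorname{Tr}\Pi^+x^{\otimes M}\ge1-\alpha^4$.*

**Proof.** Take $f$ from Lemma 2.4 with $\beta=\alpha^4$, and let $l=O(\sqrt{M\ell})$ be its degree. Let $\Pi^+$ project onto the span of all vectors obtained by applying an operator on at most $l$ sites to the range of $\Pi$. Its rank is at most $(Md^2)^l\operatorname{rank}\Pi$.

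Let $\Psi$ purify $x$, and put $q=1-\Psi$. The vector

$$f(q_1,\dots,q_M)\,\Pi\,|\Psi\rangle^{\otimes M}$$

lies in the range of $\Pi^+\otimes1$. It is within $\alpha^4$ of $(\operatorname{Tr}\Pi x^{\otimes M})|\Psi\rangle^{\otimes M}$. So $|\Psi\rangle^{\otimes M}$ is within $\alpha^2$ of that range. ∎

**Lemma A.2.** *Every entanglement code for $\mathcal N^{\otimes n}$ of dimension $k$ and fidelity at least $1/n$ satisfies $\log k\le nQ(\mathcal N)+o(n)$.*

**Proof.** By linearity of the fidelity, we may take the input to be pure. Let $V:A\to B\otimes E$ dilate $\mathcal N$. Let $\chi$ be the resulting vector on $T\otimes B^{\otimes n}\otimes E^{\otimes n}$, where $T=\mathbb C^k$.

Let $W$ dilate the decoder, let $\Phi$ be the target projector, and put $\zeta=W^\dagger\Phi W\chi$. Then $\langle\chi|\zeta\rangle\ge1/n$ and $\|\zeta\|\le1$. Since $W^\dagger$ is a contraction on Bob's side,

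$$\zeta_{TE^n}\le\frac{1_T}k\otimes\tau$$

for some state $\tau$.

Put $\Pi=(VV^\dagger)^{\otimes n}$. Then $\|\Pi\zeta\|\ge1/n$. The unit vector $\chi'=\Pi\zeta/\|\Pi\zeta\|$ is the dilated output of some pure input, so

$$S(T|E^n)_{\chi'}=I(T\rangle B^n)_{\chi'}\le nQ(\mathcal N).$$

Apply Lemma 2.4 with $\beta=n^{-4}$ to the commuting projectors $(1-VV^\dagger)_j$. This gives an operator $Y$ with $\|Y-\Pi\|_\infty\le n^{-4}$, which is a polynomial of degree $O(\sqrt{n\log n})$ in these projectors. Its Fourier coefficients are at most 1 in absolute value. Expanding each site in Weyl operators gives

$$Y=\sum_ic_i\,U_i\otimes U_i',\qquad\sum_i|c_i|=2^{o(n)},$$

with $U_i$ unitary on $B^{\otimes n}$ and $U_i'$ unitary on $E^{\otimes n}$.

Let $\zeta'=Y\zeta/\|Y\zeta\|$. Then $\|\zeta'-\chi'\|=O(n^{-3})$. By operator Cauchy–Schwarz,

$$\zeta'_{TE^n}\le2^{o(n)}\,\frac{1_T}k\otimes\tau'$$

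for some state $\tau'$. Hence $S(T|E^n)_{\zeta'}\ge\log k-o(n)$. The Alicki–Fannes continuity bound [18] now gives $(1-o(1))\log k\le nQ(\mathcal N)+o(n)$. ∎
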